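\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Ha}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\cur}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Variational approximation of Gilbert--Steiner problems in $\R^n$:\\ the number of Ginzburg--Landau fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonafini, Orlandi and Oudet approximate the single sink Gilbert--Steiner problem for $N$ points in $\R^n$, $n\ge3$, by coupling the energy densities of $N-1$ Ginzburg--Landau fields through a norm. We study the same functionals with $m\le N-1$ fields, allowing any norm and any integer boundary degrees chosen independently of the position of the points. For fixed $n$ and cost exponent $\alpha\in[0,1)$, we prove that the best factor within which the limiting minimum values can approximate the optimal cost on all configurations is of order $(N/m)^{1-\alpha}$. In particular, even a constant factor approximation of this type needs a number of fields proportional to $N$.
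\end{abstract}

\section{Introduction}

Let $P=(P_1,\dots,P_N)$ be a list of distinct points of $\R^n$ and let $0\le\alpha\le1$. In the single sink Gilbert--Steiner problem \cite{BeCaMo} each source $P_j$, $j<N$, sends a unit mass to $P_N$ along a rectifiable curve $\lambda_j$, and masses travelling together pay the power $\alpha$ of their sum per unit length. The optimal cost is
\[
I_\alpha(P)=\inf\left\{\int_{\lambda_1\cup\dots\cup\lambda_{N-1}}\Big(\sum_{j=1}^{N-1}\one_{\lambda_j}\Big)^{\alpha}\,d\Ha^1\right\},
\]
and $I_0(P)$ is the length of a Steiner minimal tree.

Marchese and Massaccesi \cite{MaMa,MaMa2} turned this into a mass minimization problem for currents with coefficients in a normed group of rank $N-1$. On this basis Bonafini, Orlandi and Oudet obtained variational approximations, first in the plane \cite{BOO1} and then for $n\ge3$ \cite{BOO2}. In \cite{BOO2} the unknowns are $m=N-1$ maps $u_i$ with values in $\R^{n-1}$, and the functional is
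\begin{equation}\label{eq:intro}
\int\Psi\big(e_\eps(u_1),\dots,e_\eps(u_m)\big)\,dx,
\end{equation}
where $e_\eps$ is the Ginzburg--Landau density and $\Psi$ is the $\ell^{1/\alpha}$ norm. The boundary conditions force a vortex line of $u_j$ to run from $P_j$ to $P_N$. One coordinate for each unit of mass is also used for multi-material transport in \cite{MMT} and for maps into products of spheres in \cite{BLMO}. On the other hand, phase field models of a different kind, such as \cite{OuSa,ChFeMe}, have a number of unknowns which does not depend on $N$. It is therefore natural to ask whether \eqref{eq:intro} can work with far fewer fields, at least approximately, if several sources share the same field.

In this paper we answer this question up to constants. We give each source $P_j$ an arbitrary vector of degrees $g_j\in\Z^m$ and we allow any norm $\Psi$ on $\R^m$. As in \cite{BOO2}, these data are chosen before the position of the points. We say that they have distortion $D$ if, for every $P$, the rescaled minimum of \eqref{eq:intro} lies asymptotically between $I_\alpha(P)$ and $D\,I_\alpha(P)$. For $n\ge3$ and $m\le N-1$ we prove (see Theorem \ref{thm:main}) that
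\[
D\ge\frac{c\,\alpha}{n}\Big(\frac{N-1}{m}\Big)^{1-\alpha}\quad\text{if }\alpha>0,
\qquad\qquad D\ge\frac{N}{2m}\quad\text{if }\alpha=0,
\]
with $c>0$ an absolute constant, and that $D=\lceil (N-1)/m\rceil^{1-\alpha}$ is achieved by splitting the sources into $m$ groups of nearly equal size. We do not know of an earlier lower bound on the number of fields in \eqref{eq:intro}. The closest results we know bound the cardinality of families of unit vectors with small subset sums, see \cite{Swa} and the references there, and our count for $\alpha=0$ is in that spirit.

The case $\alpha>0$ presents two difficulties. First, when fields are shared, multiplicities larger than one appear, and the limit of \eqref{eq:intro} need no longer be the $\Psi$-mass (Remark \ref{rem:notmass}). We show that a bundle of vortices costs, up to a dimensional factor, as much as the solution of an integer covering problem. Second, the degrees may have both signs, and the covering cost need not be convex. We have to find about $m$ sources whose degrees cancel or overlap so well that they travel together too cheaply. This is done by a probabilistic argument, whose last step uses the recent solution of the Koml\'os conjecture \cite{GFL,KL}.

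The paper is organized in the following way. Section \ref{sec:pre} collects notation and tools. Section \ref{sec:cover} contains the finite dimensional part of the argument. In Section \ref{sec:var} we prove lower and upper bounds for the functionals and deduce the main theorem.

\section{Preliminaries and notations}\label{sec:pre}

Throughout the paper $n\ge3$, $N\ge2$ and
\[
M=N-1,\qquad k=n-1,\qquad p=\frac{k}{k-1},\qquad \beta=(k-1)^{k/2}\omega_k,
\]
where $\omega_k$ is the volume of the unit ball of $\R^k$. Standard basis vectors are denoted by $e_i$. For vectors of $\R^m$, absolute values, powers, products and inequalities are understood entry by entry, and $\|\cdot\|_2$ is the Euclidean norm. Given $g_1,\dots,g_M\in\Z^m$ and $I\subset\{1,\dots,M\}$, we set $g_I=\sum_{j\in I}g_j$. The entries of these vectors are $g_{j,i}$ and $g_{I,i}$. We use the convention $0^0=0$.

\smallskip
\textbf{Norms and currents.} A norm $\Psi$ on $\R^m$ is \emph{monotone} if $|x|\le|y|$ implies $\Psi(x)\le\Psi(y)$. An example is the $\ell^{1/\alpha}$ norm $\Psi_\alpha$, with $\Psi_0$ the $\ell^\infty$ norm. We write $\cur{S}$ for the current carried by an oriented curve $S$. A family $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ of integral $1$-currents is carried by a single oriented rectifiable set with a multiplicity $\theta$ valued in $\Z^m$, and its $\Psi$-mass is $\int\Psi(\theta)\,d\Ha^1$. The relevant boundary condition will be
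\begin{equation}\label{eq:bdry}
\partial\Lambda=\sum_{j=1}^{M}g_j\,(\delta_{P_N}-\delta_{P_j}).
\end{equation}

\smallskip
\textbf{Ginzburg--Landau functionals.} Let $W\colon\R^k\to[0,\infty)$ be continuous, with zero set $\Sp^{k-1}$, and bounded from below by a positive multiple of $(1-|y|)^2$ near $\Sp^{k-1}$ and of $|y|^k$ near infinity. We set
\[
e_\eps(u)=\frac1k|Du|^k+\frac1{\eps^k}W(u).
\]
In \cite{BOO2} the coefficient of $W$ is written $\eps^{-2}$. This is the same for $n=3$, and in general it amounts to replacing $\eps$ with a power of itself. We will use the following result, where $\star Ju$ is the Jacobian of $u$ seen as a $1$-current.

\begin{theorem}[{\cite[Theorem 1.1]{ABO2}, see also \cite[Proposition D]{CaOr}}]\label{thm:abo}
Let $B'\subset\R^n$ be a ball and let $u_\eps\in W^{1,k}(B';\R^k)$ be a sequence with $\int_{B'}e_\eps(u_\eps)=O(|\log\eps|)$. Along a subsequence, $\star Ju_\eps$ converges to $\omega_kT$, where $T$ is an integer rectifiable $1$-current without boundary in $B'$, and
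\[
\liminf_{\eps\to0}\frac1{|\log\eps|}\int_Oe_\eps(u_\eps)\,dx\ge\beta\,|T|(O)\qquad\text{for every open }O\subset B'.
\]
\end{theorem}

\textbf{Maps with prescribed singularities.} For each $d\in\Z$ fix a Lipschitz map $\varphi_d\colon\Sp^{k-1}\to\Sp^{k-1}$ of degree $d$, with $\varphi_0\equiv e_k$, $\varphi_1$ the identity and $\varphi_{-1}$ a reflection. Given an oriented segment $S$, we fix positively oriented orthonormal coordinates $(x',x'')\in\R\times\R^k$ whose first axis contains $S$ and has its orientation. The tube around $S$ is
\[
U(S,\delta)=\{x'\in S,\ |x''|<r_\delta(x')\},\qquad r_\delta(x')=\delta\min\{1,\dist(x',\partial S)\}.
\]
The next lemma is a variant of \cite[Theorem 5.10]{ABO1}. We include a proof because we need arbitrary multiplicities, including zero.

\begin{lemma}\label{lem:sing}
Let $S_l$ be finitely many oriented segments in an open ball $B$, any two of which meet at most at a common endpoint, and let $d_l\in\Z$ satisfy $\partial\sum_ld_l\cur{S_l}=0$. For $\delta_0$ small there is a map $u$ with values in $\Sp^{k-1}$, locally Lipschitz outside the segments and a finite set, such that $u=e_k$ outside $B$, $u=\varphi_{d_l}(x''/|x''|)$ in $U(S_l,\delta_0)$, and $|Du|^k$ is integrable outside these tubes.
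\end{lemma}

\begin{proof}
Take $\delta_0$ so that the closed tubes lie in $B$ and meet only at endpoints. Around the endpoints take disjoint balls, so small that inside each of them the tubes are cones with vertex at the centre. Let $X$ be $\bar B$ minus the open tubes and the open balls. Let $A\subset X$ be the disjoint union of $\partial B$ and of the sets $A_l=X\cap\partial U(S_l,\delta_0)$. The pair $(X,A)$ is compact and semialgebraic, hence can be triangulated, and $u$ is prescribed on $A$.

Each $A_l$ retracts onto a meridian $(k-1)$-sphere, and $H^{k-1}(\partial B;\Z)=0$. So the pull-back under $u|_A$ of the generator of $H^{k-1}(\Sp^{k-1};\Z)$ is determined by its values $d_l$ on the meridians. The linking number with the cycle $\sum d_l\cur{S_l}$ gives a class in $H^{k-1}(X;\Z)$ with the same values. By Hopf's extension theorem \cite[Chapter 8]{Spa}, $u|_A$ extends continuously to the $k$-skeleton of $X$, and then radially to each $n$-simplex minus its barycentre.

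Remove from $X$ small balls around the barycentres. On the remaining compact set we approximate the extension uniformly by a Lipschitz map with the same values on $A$, and project back to the sphere. Finally we extend $0$-homogeneously inside all the removed balls, which respects the values prescribed in the cones. Outside the tubes $|Du|$ is bounded by a constant over the distance from the centres of the balls, and $k<n$.
\end{proof}

\textbf{Vector balancing.} The following statement was conjectured by Koml\'os. An elementary proof, with a larger constant, is given in \cite{KL}.

\begin{theorem}[{\cite[Theorem 1.1]{GFL}}]\label{thm:komlos}
For any finite family of vectors $h_j\in\R^m$ with $\|h_j\|_2\le1$ there are signs $\sigma_j=\pm1$ such that all the entries of $\sum_j\sigma_jh_j$ have absolute value less than $3\sqrt{2\pi}<8$.
\end{theorem}

\section{Gilbert--Steiner problems and covering costs}\label{sec:cover}

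We first observe that the rank of the group used in \cite{MaMa,MaMa2} cannot be lowered if $I_\alpha$ has to be represented exactly as a minimal mass.

\begin{proposition}\label{prop:rank}
Let $0\le\alpha<1$, let $\Psi$ be a norm on $\R^m$ and let $g_1,\dots,g_M\in\Z^m$. If for every $P$ the least $\Psi$-mass under condition \eqref{eq:bdry} equals $I_\alpha(P)$, then $m\ge N-1$.
\end{proposition}

\begin{proof}
Given a nonempty $I\subset\{1,\dots,M\}$ and a small $\rho>0$, consider distinct points with
\begin{equation}\label{eq:cluster}
|P_j-e_1|<\rho\ \text{ for }j\in I,\qquad |P_j|<\rho\ \text{ for all other }j\le N.
\end{equation}
Gather the sources in $I$ at one of them along segments, join this point to $P_N$ by a segment, and join the other sources directly to $P_N$. We call this the \emph{gathering network}. Its cost is at most $|I|^\alpha+O(\rho)$. Conversely, every hyperplane $\{x_1=s\}$ with $\rho<s<1-\rho$ meets all the curves $\lambda_j$, $j\in I$. By the subadditivity of $t\mapsto t^\alpha$ we get
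\begin{equation}\label{eq:clustercost}
I_\alpha(P)=|I|^\alpha+O(\rho).
\end{equation}
The same argument shows that the least $\Psi$-mass is $\Psi(g_I)+O(\rho)$. Hence $\Psi(g_I)=|I|^\alpha$ for all $I$.

Suppose that $\sum_jc_jg_j=0$ with $c\ne0$. We may assume $\sum_jc_j\ge0$, so that $I=\{j:c_j>0\}$ is not empty. For small $\tau>0$ the vector $x=\one_I-\tau c$ has entries in $[0,t_0]$ for some $t_0<1$, and $\sum_jx_j\le|I|$. With $I_t=\{j:x_j>t\}$ we have $g_I=\sum_jx_jg_j=\int_0^{t_0}g_{I_t}\,dt$. Thus
\[
|I|^\alpha\le\int_0^{t_0}|I_t|^\alpha\,dt\le t_0^{1-\alpha}\Big(\sum_jx_j\Big)^\alpha<|I|^\alpha,
\]
which is absurd. So the $g_j$ are linearly independent.
\end{proof}

\textbf{Covering costs.} For the Ginzburg--Landau functionals we need three other costs. Let $\Psi$ be monotone. For $\theta\in\Z^m$ set
\begin{align*}
\Phi(\theta)&=\min\Big\{\sum_l\Psi(d^l)\,:\,d^l\in\{0,\pm1\}^m,\ \sum_ld^l=\theta\Big\},\\
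Q(\theta)&=\min\Big\{\sum_l\Psi(|d^l|^p)\,:\,d^l\in\Z^m,\ \sum_ld^l=\theta\Big\}.
\end{align*}
The definition of $Q$ is modelled on that of the group norm in \cite[Section 2.1]{CaOr}. By monotonicity, $\Phi$ is the value of a covering problem over the sets $G\subset\{1,\dots,m\}$:
\begin{equation}\label{eq:cover}
\Phi(\theta)=\min\Big\{\sum_Gx_G\Psi(\one_G)\,:\,x_G\in\N,\ \sum_Gx_G\one_G\ge|\theta|\Big\}.
\end{equation}
In particular $\Phi$ is subadditive, and $|\theta|\le|\theta'|$ implies $\Phi(\theta)\le\Phi(\theta')$. Allowing real weights $x_G\ge0$ in \eqref{eq:cover} defines a monotone norm $\Phi_*$ on $\R^m$.

\begin{lemma}\label{lem:costs}
On $\Z^m$ one has $\Psi\le Q$ and $\Phi_*\le\Phi\le kQ$.
\end{lemma}

\begin{proof}
The first inequality holds since $|d|\le|d|^p$ for $d\in\Z^m$, and $\Phi_*\le\Phi$ is clear. Let $G_h=\{i:|d_i|\ge h\}$. Then $|d|=\sum_{h\ge1}\one_{G_h}$ and $h^p\one_{G_h}\le|d|^p$, so that
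\[
\Phi(d)\le\sum_{h\ge1}h^{-p}\,\Psi(|d|^p)\le\Big(1+\frac1{p-1}\Big)\Psi(|d|^p)=k\,\Psi(|d|^p).
\]
We conclude by the subadditivity of $\Phi$.
\end{proof}

\textbf{A cheap set of sources.} The next proposition is the core of the lower bound. Its hypothesis concerns fractional covers, while its conclusion provides an integer one.

\begin{proposition}\label{prop:cheap}
Let $0<\alpha\le1$, $m\le M$, and let $\Psi$ be a monotone norm on $\R^m$. Suppose that $g_1,\dots,g_M\in\Z^m\setminus\{0\}$ satisfy $\Phi_*(g_J)\le K|J|^\alpha$ for all $J\subset\{1,\dots,M\}$. Then there is a set $I$ with
\[
|I|\ge\frac m4\qquad\text{and}\qquad\Phi(g_I)\le\frac C\alpha\,K\,m\,M^{\alpha-1},
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Put $r=m/M$ and $L=KrM^\alpha$. We ignore the coordinates in which all the $g_j$ vanish, and only use that at most $m$ coordinates remain. We say that the coordinate $i$ is \emph{active} on a set $J$ if $g_{j,i}\ne0$ for some $j\in J$.

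\smallskip
\emph{Step 1: a scale for each coordinate.} We use a diagonal version of the change of density of Lewis \cite{Lewis}. The function $a\mapsto\sum_j\|ag_j\|_2-\sum_i\log a_i$ is coercive on vectors with positive entries. Let $a$ be a minimizer and set $w_j=\|ag_j\|_2$. The Euler--Lagrange equations read
\begin{equation}\label{eq:lewis}
\sum_j\frac{a_i^2g_{j,i}^2}{w_j}=1\quad\text{for every }i,
\end{equation}
and summing over $i$ gives $\sum_jw_j\le m$.

Let $\xi$ be a standard Gaussian vector and let $z=\sum_j\sign\langle\xi,ag_j\rangle\,g_j$. Since $z$ is a difference of two vectors of the form $g_J$, we have $\Phi_*(z)\le2KM^\alpha$. For a unit vector $b$ we recall the classical identity $\E[\sign\xi_i\,\sign\langle\xi,b\rangle]=\frac2\pi\arcsin b_i$. As $t\arcsin t\ge t^2$, equation \eqref{eq:lewis} yields
\[
\E|z_i|\ge\E[z_i\sign\xi_i]=\frac2\pi\sum_jg_{j,i}\arcsin\frac{a_ig_{j,i}}{w_j}\ge\frac{2}{\pi a_i}.
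\]
Define $q_i=2r/a_i$. Then $q\le\pi r\,\E|z|$, and since $\Phi_*$ is a monotone norm,
\begin{equation}\label{eq:qcheap}
\Phi_*(q)\le2\pi L.
\end{equation}
The set $T=\{j:w_j\le2r\}$ has at least $M/2$ elements. By its definition and by \eqref{eq:lewis},
\begin{equation}\label{eq:rowcol}
\sum_i\frac{g_{j,i}^2}{q_i^2}\le1\quad\text{for }j\in T,\qquad\qquad\sum_{j\in T}g_{j,i}^2\le\frac{q_i^2}{2r}\quad\text{for every }i.
\end{equation}
The $g_{j,i}$ are integers. Hence, if $i$ is active on $T$, then $q_i\ge1$, and $g_{j,i}\ne0$ for at most $q_i^2/(2r)$ indices $j\in T$.

\smallskip
\emph{Step 2: rounding a fractional cover.} We claim that for all $\theta\ge0$, $0<\tau\le1$ and $\mu\ge2$ there are an integer vector $\chi\ge0$ and a set $R\subset T$ such that
\begin{equation}\label{eq:round}
\begin{gathered}
\Phi(\chi)\le\frac{24\mu}{\tau}\,\Phi_*(\theta),\qquad|R|\le2e^{-\mu}M,\\
\theta_i\le\chi_i+\tau q_i\quad\text{for every $i$ active on }T\setminus R.
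\end{gathered}
\end{equation}
We use randomized rounding, in the spirit of \cite{RT}, and discard the sources for which it fails. Let $x_G$ be optimal weights for $\Phi_*(\theta)$ and let $\lambda=8\mu/\tau$. Take independent Poisson variables $X_G$ with means $\lambda x_G$ and set $\chi=\sum_GX_G\one_G$. Then $\E\,\Phi(\chi)\le\lambda\Phi_*(\theta)$, and $\chi_i$ is a Poisson variable with mean $\nu_i\ge\lambda\theta_i$.

Call $i$ \emph{uncovered} if $\theta_i>\chi_i+\tau q_i$. This can happen only if $\nu_i\ge8\mu q_i$ and $\chi_i\le\nu_i/2$. By the Chernoff bound $\mathbb P(\chi_i\le\nu_i/2)\le e^{-\nu_i/8}$, it has probability at most $e^{-\mu q_i}$. Let $R$ be the set of $j\in T$ such that $g_{j,i}\ne0$ for some uncovered $i$. The function $t^2e^{-\mu t}$ decreases on $[1,\infty)$, so
\[
\E|R|\le\sum_{i\text{ active on }T}\frac{q_i^2}{2r}\,e^{-\mu q_i}\le\frac{m}{2r}\,e^{-\mu}=\frac M2\,e^{-\mu}.
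\]
By Markov's inequality, with positive probability neither $\Phi(\chi)$ nor $|R|$ exceeds three times its mean. This proves \eqref{eq:round}.

\smallskip
\emph{Step 3: covering the average.} Let $\kappa=2^{-\ell}$, $\ell\in\N$, be such that $r\le\kappa<2r$. We look for a large set $T'\subset T$ such that both $q$ and $\kappa|g_{T'}|$ have cheap integer covers on the coordinates active on $T'$. Discarding sources may destroy cancellations in the sum, so we have to iterate Step 2.

First apply \eqref{eq:round} with $\theta=q$, $\tau=1/2$, $\mu=4$. By \eqref{eq:qcheap} we obtain $\chi^*$ and $R^*$ with $\Phi(\chi^*)\le CL$ and $q_i\le2\chi_i^*$ for all $i$ active on $T\setminus R^*$. Set $T_0=A_0=T\setminus R^*$. For $h=0,1,\dots$ let $\chi^h$ and $R_h$ be given by \eqref{eq:round} with
\[
\theta=\kappa|g_{A_h}|,\qquad\tau=2^{-h},\qquad\mu=\frac{4+2h}{\alpha},
\]
and set $A_{h+1}=T_h\cap R_h$, $T_{h+1}=T_h\setminus R_h$. For $h\ge1$ we have $|A_h|\le2e^{-(2+2h)/\alpha}M$, and so $|A_h|^\alpha\le e^{-2h}M^\alpha$ for all $h\ge0$. In particular $A_h=\emptyset$ and $\chi^h=0$ for large $h$. The vector $\chi=\sum_h\chi^h$ satisfies
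\[
\Phi(\chi)\le\sum_{h\ge0}\frac{24\,(4+2h)\,2^h}{\alpha}\,\kappa K\,e^{-2h}M^\alpha\le\frac C\alpha L.
\]
For $T'=\bigcap_hT_h$ we have
\[
|T'|\ge\frac M2-2e^{-4}M-2M\sum_{h\ge0}e^{-4-2h}\ge\frac M4 .
\]
Moreover $g_{T'}=g_{A_0}-\sum_{h\ge1}g_{A_h}$, and $T'$ is disjoint from $R^*$ and from every $R_h$. Therefore
\begin{equation}\label{eq:mean}
\kappa|g_{T',i}|\le\chi_i+2q_i\quad\text{and}\quad q_i\le2\chi_i^*\qquad\text{for every $i$ active on }T'.
\end{equation}

\smallskip
\emph{Step 4: choice of $I$.} We halve $T'$ repeatedly, as is customary in discrepancy theory (cf.\ \cite{LSV}). By \eqref{eq:rowcol}, Theorem \ref{thm:komlos} applies to the vectors $(g_{j,i}/q_i)_i$, $j\in T$. So every $J\subset T$ splits into two parts whose sums differ by at most $8q$, and the larger part $J'$ satisfies $|J'|\ge|J|/2$ and $|g_{J'}-\frac12g_J|\le4q$. After $\ell$ such steps starting from $T'$ we reach a set $I\subset T'$ with
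\[
|I|\ge\kappa|T'|\ge\frac m4,\qquad|g_I-\kappa g_{T'}|\le8q.
\]
By \eqref{eq:mean}, $|g_{I,i}|\le\chi_i+20\chi_i^*$ if $i$ is active on $T'$, while $g_{I,i}=0$ otherwise. Hence $\Phi(g_I)\le\Phi(\chi)+20\,\Phi(\chi^*)\le CL/\alpha$.
\end{proof}

\section{Variational approximation with $m$ fields}\label{sec:var}

We now define the functionals and bound their minima in terms of $Q$ and $\Phi$. We then combine these bounds with Proposition \ref{prop:cheap}.

\subsection{The functionals with arbitrary degrees}

A \emph{scheme with $m$ fields} consists of a norm $\Psi$ on $\R^m$ and of vectors $g_1,\dots,g_M\in\Z^m$. The scheme of \cite{BOO2} is $m=M$, $g_j=e_j$, $\Psi=\Psi_\alpha$.

\smallskip
\textbf{Domain and boundary datum.} We use the domain of \cite[Section 4.2]{BOO2}. For each $P$ fix simple polygonal curves $\gamma_j$, oriented from $P_N$ to $P_j$ and meeting only at $P_N$, and an open ball $B$ containing $\Gamma=\bigcup_j\gamma_j$. All our estimates hold for any such choice. For small $\delta$, let $\Omega^\delta$ be $B$ minus the closures of the tubes $U(S,\delta)$ around the segments $S$ of $\Gamma$. Set
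\[
v_i=\varphi_{g_{j,i}}\Big(\frac{x''}{|x''|}\Big)\ \text{ in the tubes around }\gamma_j,\qquad v_i=e_k\ \text{ outside }B.
\]
Let $H^\delta$ be the set of $U=(u_1,\dots,u_m)$ with $u_i\in W^{1,k}_{\rm loc}(\R^n\setminus\Gamma;\R^k)$ and $u_i=v_i$ a.e.\ outside $\Omega^\delta$. Define
\[
F^\Psi_\eps(U,\Omega^\delta)=\int_{\Omega^\delta}\Psi\big(e_\eps(u_1),\dots,e_\eps(u_m)\big)\,dx,\qquad
E_{\eps,\delta}(P)=\inf_{U\in H^\delta}\frac{F^\Psi_\eps(U,\Omega^\delta)}{\beta|\log\eps|},
\]
and
\[
E^-(P)=\liminf_{\delta\to0}\,\liminf_{\eps\to0}E_{\eps,\delta}(P),\qquad E^+(P)=\limsup_{\delta\to0}\,\limsup_{\eps\to0}E_{\eps,\delta}(P).
\]

\begin{definition}
A scheme has distortion $D$ for the exponent $\alpha$ if
\[
I_\alpha(P)\le E^-(P)\le E^+(P)\le D\,I_\alpha(P)
\]
for every list $P$ of $N$ distinct points of $\R^n$.
\end{definition}

The constant $1$ on the left is only a normalization, since $\Psi$ can be rescaled.

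\smallskip
\textbf{Lower-bound inequality.} Estimating the fields one at a time, as in \cite[Proposition 4.2]{BOO2}, only gives the $\Psi$-mass. To obtain $Q$ we run the ball construction of Jerrard and Sandier \cite{Jer,San} on all the fields at once.

\begin{proposition}\label{prop:lower}
Let $\Psi$ be monotone, and let $J(s)$ be the set of $j\le M$ such that the hyperplane $\{x_1=s\}$ strictly separates $P_j$ from $P_N$. Then
\[
E^-(P)\ge\int_\R Q(g_{J(s)})\,ds.
\]
\end{proposition}

\begin{proof}
Fix $\delta$, a sequence $\eps\to0$ and maps $U_\eps\in H^\delta$. For a.e.\ $s$ the hyperplane $\Pi=\{x_1=s\}\cong\R^k$ contains no vertex of $\Gamma$, and all the $U_\eps$ restrict to $W^{1,k}_{\rm loc}$ maps on $\Pi\setminus\Gamma$. By Fatou's lemma it suffices to prove, for such $s$, that
\begin{equation}\label{eq:slice}
\liminf_{\eps\to0}\frac1{|\log\eps|}\int_{\Pi\cap\Omega^\delta}\Psi\big(e_\eps(u_{\eps,1}),\dots,e_\eps(u_{\eps,m})\big)\,d\Ha^k\ge\beta\,Q(g_{J(s)}).
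\end{equation}
We may assume that the left-hand side is a finite limit. From now on we omit the index $\eps$ on the maps, and we take balls and gradients in $\Pi$, which can only decrease the energy.

\smallskip
\emph{Step 1: regularization.} The set $\Pi\cap\Gamma$ consists of finitely many points $b$. Fix $\rho$ so that the balls $B(b,5\rho)$ are disjoint and contained in the tubes, and let $\Pi_t=\Pi\setminus\bigcup_b\bar B(b,t)$. The energy on $\Pi_\rho$ exceeds the one in \eqref{eq:slice} by a constant independent of $\eps$. If $b\in\gamma_j$, the degree of $v_i$ around $b$ is $g_{j,i}$ times the sign of the crossing. Hence the degree vectors around the points $b$ add up to $\pm g_{J(s)}$.

For $x\in\Pi_{2\rho}$ let $w_i(x)$ be the average of $u_i$ on $B(x,\eps)$. This is a $C^1$ map. Since $\Psi$ is monotone and convex, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int_{\Pi_{2\rho}}\frac1k\,\Psi\big(|Dw_1|^k,\dots,|Dw_m|^k\big)\le\int_{\Pi_\rho}\Psi\big(e_\eps(u_1),\dots,e_\eps(u_m)\big).
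\end{equation}
Fix $\eta\in(0,1)$ and let $Z$ be the set of $x\in\Pi_{2\rho}$ with $|w_i(x)|<1-\eta$ for some $i$. For small $\eps$, the set $Z$ is bounded and contained in $\Pi_{4\rho}$.

If $|w_i(x)|<1-\eta$, then $\int_{B(x,\eps)}e_\eps(u_i)\ge c_\eta>0$. Indeed, by scaling we may take $\eps=1$. If $\int_{B(x,1)}|Du_i|^k$ is small, Poincar\'e's inequality gives $|u_i|\le1-\eta/2$ on half of the ball, and there $W(u_i)$ is bounded away from zero. Taking a maximal disjoint family of such balls, we cover $Z$ with $O(|\log\eps|)$ closed balls of radius $2\eps$ centred in $Z$. If $Z$ is empty, then $g_{J(s)}=0$ by the additivity of the degree, and there is nothing to prove.

\smallskip
\emph{Step 2: growing the balls.} Whenever two balls meet, we replace them with a ball which contains both and whose radius is the sum of the radii. While the balls are disjoint, we dilate each one about its centre, so that its radius $r$ obeys $dr/dt=r$. We stop at the time $t_*$ when the sum of the radii is $\rho/2$, so that $t_*\ge(1-o(1))|\log\eps|$. Except for finitely many $t\in[0,t_*]$ we obtain a family $\mathcal B(t)$ of disjoint closed balls covering $Z$, and the annuli swept in the process are disjoint. Each ball meets $Z$, hence stays at distance at least $3\rho$ from the points $b$.

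For $V\in\mathcal B(t)$ let $d(V)\in\Z^m$ collect the degrees of the maps $w_i/|w_i|$ on $\partial V$. The maps $w_i$ are constant far away and uniformly close to $v_i$ on the spheres $\partial B(b,5\rho/2)$. Therefore
\begin{equation}\label{eq:degsum}
\sum_{V\in\mathcal B(t)}d(V)=\mp g_{J(s)}.
\end{equation}
Let $r$ be the radius of $V$, and let $\psi\colon\partial V\to\Sp^{k-1}$ be a $C^1$ map of degree $d$. Its Jacobian is at most $(k-1)^{-(k-1)/2}|D\psi|^{k-1}$. By H\"older's inequality,
\[
(k-1)^{\frac{k-1}2}k\omega_k|d|\le\Big(\int_{\partial V}|D\psi|^k\Big)^{\frac{k-1}k}\big(k\omega_kr^{k-1}\big)^{\frac1k},
\quad\text{i.e.}\quad\frac rk\int_{\partial V}|D\psi|^k\ge\beta|d|^p.
\]
We apply this to $\psi=w_i/|w_i|$, for which $|D\psi|\le|Dw_i|/(1-\eta)$. The triangle inequality and the monotonicity of $\Psi$ yield
\[
\frac rk\int_{\partial V}\Psi\big(|Dw_1|^k,\dots,|Dw_m|^k\big)\ge(1-\eta)^k\beta\,\Psi\big(|d(V)|^p\big).
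\]
Sum over $V\in\mathcal B(t)$ and integrate in $t$. By \eqref{eq:degsum}, the left-hand side of \eqref{eq:jensen} is at least $(1-\eta)^k\beta\,Q(g_{J(s)})\,t_*$. Letting $\eps\to0$ and then $\eta\to0$ we obtain \eqref{eq:slice}.
\end{proof}

\textbf{Upper-bound inequality.} We split every segment into vortex lines with degrees in $\{0,\pm1\}^m$, and then follow the construction of \cite[Proposition 4.3]{BOO2}.

\begin{proposition}\label{prop:upper}
Let $\Psi$ be monotone. Let $\Lambda=\sum_l\theta_l\cur{S_l}$ satisfy \eqref{eq:bdry}, where the $S_l$ are finitely many segments in $B$ and $\theta_l\in\Z^m$. Then
\[
E^+(P)\le\sum_l\Phi(\theta_l)\,\Ha^1(S_l).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: general position.} Move slightly off $\Gamma$ the vertices which are not among the $P_j$. Decompose each $\theta_l$ optimally as in the definition of $\Phi$. Let each term of the decomposition be carried by its own arc, made of two segments, which joins the endpoints of $S_l$ through a point close to the midpoint. Since $n\ge3$, these points can be chosen one after the other outside finitely many planes, so that each arc meets $\Gamma$, the vertices and the previous arcs only at its endpoints. The change in length is arbitrarily small. We may therefore assume that $\theta_l\in\{0,\pm1\}^m$, and that any two among the $S_l$ and the segments of $\Gamma$ meet at most at a common endpoint.

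\smallskip
\emph{Step 2: construction.} For each $i$ the current $\Lambda_i+\sum_jg_{j,i}\cur{\gamma_j}$ is a cycle. Let $u_i$ be given by Lemma \ref{lem:sing}, applied to all the segments, including those of multiplicity zero, with a common $\delta_0$. Write $r=r_{\delta_0}(x')$. In each tube $U(S_l,\delta_0)$ with $\theta_{l,i}\ne0$ we multiply $u_i$ by
\begin{equation}\label{eq:cutoff}
\min\big\{1,|x''|/(\eps r)\big\}.
\end{equation}
The resulting family belongs to $H^\delta$ for all $\delta\le\delta_0$.

In the core $\{|x''|<\eps r\}$ of the tube around $S_l$ the gradients are bounded by $C/(\eps r)$ and $W$ is bounded. The cross-sections have measure $\omega_k(\eps r)^k$, so the cores contribute $O(1)$. In the rest of this tube
\[
e_\eps(u_i)=|\theta_{l,i}|\,f,\qquad f=\frac{(k-1)^{k/2}}{k\,|x''|^k},
\]
and the integral of $f$ over each cross-section $\{\eps r<|x''|<r\}$ is $\beta|\log\eps|$. In the remaining part of $\Omega^\delta$ the maps are sphere-valued, do not depend on $\eps$ and have finite energy. Thus, for each $\delta\le\delta_0$, the total energy is $\beta|\log\eps|\sum_l\Psi(\theta_l)\Ha^1(S_l)+O(1)$.
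\end{proof}

\begin{remark}\label{rem:notmass}
Take $n=3$, $N=2$, $m=2$, the Euclidean norm $\Psi$ and $g_1=(2,1)$. Then $Q(g_1)=\Phi(g_1)=1+\sqrt2$. Slicing orthogonally to $P_1-P_2$, the two propositions give $E^\pm(P)=(1+\sqrt2)|P_1-P_2|$, while the least $\Psi$-mass is $\sqrt5\,|P_1-P_2|$. So a statement about $\Psi$-masses, such as Proposition \ref{prop:rank}, does not by itself bound the number of fields.
\end{remark}

Monotonicity is not a real restriction, as we now show.

\begin{lemma}\label{lem:monotone}
For an arbitrary norm $\Psi$, Propositions \ref{prop:lower} and \ref{prop:upper} hold with $Q$ and $\Phi$ computed from the monotone norm $\Psi_+(x)=\min\{\Psi(y):y\ge|x|\}$.
\end{lemma}

\begin{proof}
The lower bound follows from $F_\eps^\Psi\ge F_\eps^{\Psi_+}$. For the upper bound we modify Step 2 above, with $\eps$ fixed. Choose $y\ge|\theta_l|$ with $\Psi(y)=\Psi_+(\theta_l)$. In the region $\{\eps r<|x''|<r\}$ around $S_l$ take a finite union of closed dyadic cubes outside which $f$ has integral at most $1$, and subdivide it into small cubes $V$. On $V$ multiply $u_i$ by $1+c_{i,V}\dist(x,\partial V)$, with bounded constants $c_{i,V}$. Since $u_i$ is smooth and sphere-valued there, as the mesh tends to zero $|Du_i|^2$ becomes $|Du_i|^2+c_{i,V}^2+o(1)$ and the potential term is $o(1)$, uniformly. We can thus choose $c_{i,V}$ so that the new density is $y_if+o(1)$. The tube then contributes $\beta|\log\eps|\,\Psi(y)\Ha^1(S_l)+O(1)$.
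\end{proof}

\subsection{The number of fields}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $0\le\alpha\le1$ and $1\le m\le N-1$.
\begin{itemize}
\item[(i)] If a scheme with $m$ fields has distortion $D$ for the exponent $\alpha$, then
\[
D\ge\frac{c\,\alpha}{n}\Big(\frac{N-1}m\Big)^{1-\alpha}\quad\text{if }\alpha>0,\qquad\qquad D\ge\frac N{2m}\quad\text{if }\alpha=0,
\]
where $c>0$ is an absolute constant.
\item[(ii)] Let $s=\lceil(N-1)/m\rceil$ and partition the sources into sets $J_1,\dots,J_m$ with at most $s$ elements each. The scheme with $\Psi=\Psi_\alpha$ and $g_j=e_i$ for $j\in J_i$ has distortion $s^{1-\alpha}$.
\end{itemize}
Consequently, for $\alpha<1$ and $D\ge1$, the least number of fields in a scheme with distortion $D$ is comparable to $\max\{1,N D^{-1/(1-\alpha)}\}$, with constants depending only on $n$ and $\alpha$.
\end{theorem}

\begin{proof}
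\emph{Proof of (i).} Let $Q$, $\Phi$ and $\Phi_*$ be computed from $\Psi_+$, as in Lemma \ref{lem:monotone}. Given a nonempty $I$, take $P$ as in \eqref{eq:cluster}. Proposition \ref{prop:lower} gives $E^-(P)\ge(1-2\rho)Q(g_I)$. Proposition \ref{prop:upper}, applied to the gathering network, gives $E^+(P)\le\Phi(g_I)+O(\rho)$. Letting $\rho\to0$ and using \eqref{eq:clustercost}, we find
\begin{equation}\label{eq:two}
\Phi(g_I)\ge|I|^\alpha\quad\text{and}\quad Q(g_I)\le D|I|^\alpha\qquad\text{for all }I\subset\{1,\dots,M\}.
\end{equation}

Let $\alpha>0$. By \eqref{eq:two} and Lemma \ref{lem:costs}, the $g_j$ are nonzero and Proposition \ref{prop:cheap} applies with $K=kD$. The set $I$ which it provides satisfies
\[
\Big(\frac m4\Big)^\alpha\le\Phi(g_I)\le\frac C\alpha\,kD\,mM^{\alpha-1},
\]
and the first bound follows.

Let $\alpha=0$ and set $g_N=-\sum_{j\le M}g_j$. By \eqref{eq:two}, for every $j\le N$ we have $1\le\Phi(g_j)\le\sum_i|g_{j,i}|\Psi_+(e_i)$. Fix $i$. The numbers $g_{1,i},\dots,g_{N,i}$ add up to zero, so the positive ones and the negative ones have the same total absolute value. One of these two classes, say $I$, does not contain the index $N$. Hence
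\[
\Psi_+(e_i)\sum_{j=1}^N|g_{j,i}|=2\,\Psi_+(e_i)|g_{I,i}|\le2\,\Psi_+(g_I)\le2\,Q(g_I)\le2D.
\]
Summing over $i$ we obtain $N\le2mD$.

\smallskip
\emph{Proof of (ii).} There is an optimal network for $I_\alpha(P)$ which is a finite tree of segments in the convex hull of the points \cite{BeCaMo}. Give each edge the multiplicity $g_I$, where $I$ is the set of sources using it. Then \eqref{eq:bdry} holds. The entries of $g_I$ lie between $0$ and $s$, and the numbers $m_h=|\{i:g_{I,i}\ge h\}|$ add up to $|I|$. Thus
\[
\Phi(g_I)\le\sum_{h=1}^sm_h^\alpha\le s^{1-\alpha}|I|^\alpha,
\]
and Proposition \ref{prop:upper} gives $E^+(P)\le s^{1-\alpha}I_\alpha(P)$.

For the opposite bound we argue as in \cite[Proposition 4.2]{BOO2}. Fix $\delta$ and a sequence $U_\eps\in H^\delta$ such that $F^\Psi_\eps(U_\eps,\Omega^\delta)/(\beta|\log\eps|)$ has a finite limit $E$. Multiply $u_{\eps,i}$ by the cutoff \eqref{eq:cutoff}, with $r=r_\delta(x')$, in the tubes around $\gamma_j$, $j\in J_i$. The new maps have energy $O(|\log\eps|)$ in a ball $B'\supset\bar B$. Along a subsequence, Theorem \ref{thm:abo} gives cycles $T_i$ supported in $\bar B$. Inside the open tubes the maps are explicit, and there $T_i=\sum_{j\in J_i}\cur{\gamma_j}$, up to the convention for the sign of $\star$. So the currents
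\[
\Lambda_i=T_i-\sum_{j\in J_i}\cur{\gamma_j}
\]
satisfy \eqref{eq:bdry} and give no mass to $\Gamma$. Let $\theta$ be the multiplicity of $\Lambda$, and let $\mu_i$ be a weak$^*$ limit of the measures $\one_{\Omega^\delta}\,e_\eps(u_{\eps,i})\,dx/(\beta|\log\eps|)$. The rescaled energy inside the tubes concentrates on $\Gamma$, so Theorem \ref{thm:abo} yields $\mu_i\ge|\Lambda_i|$. For every continuous $y\colon\R^n\to[0,\infty)^m$ with values in the dual unit ball of $\Psi_\alpha$ we get $E\ge\sum_i\int y_i\,d|\Lambda_i|$. Taking the supremum over $y$,
\[
E\ge\int\Psi_\alpha(\theta)\,d\Ha^1\ge\int\Big(\sum_i|\theta_i|\Big)^\alpha d\Ha^1,
\]
where the last inequality holds because $\theta$ has integer entries. Finally, an integral $1$-current decomposes into simple curves with no cancellation of mass or of boundary \cite[4.2.25]{Fed}. Hence there are curves $\lambda_j$ from $P_j$ to $P_N$ with $\sum_{j\in J_i}\one_{\lambda_j}\le|\theta_i|$ $\Ha^1$-a.e., and $E\ge I_\alpha(P)$. This proves $E^-(P)\ge I_\alpha(P)$.

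The last assertion follows from (i) and from (ii) with $m=\big\lceil M/\lfloor D^{1/(1-\alpha)}\rfloor\big\rceil$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} gives the order of the number of fields, but not its exact value. For instance, for $\alpha=0$ and $D=1$ it places this number between $N/2$ and $N-1$. By Proposition \ref{prop:rank}, for $\alpha<1$ the value $N-1$ of \cite{BOO2} is optimal among schemes of distortion $1$ whose limiting minimum is the least $\Psi$-mass. We do not know whether this last restriction can be removed.
\end{remark}

\end{document}
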